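# Consistency of Ensemble Clustering: From Infinitely Many Base Clusterings to Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory justifies ensemble clustering by averaging, and so requires the number $m$ of base clusterings to tend to infinity. We show that the standard $k$-means ensemble does not need this. Let $n$ points be drawn from a density $\rho$ on a compact manifold of dimension $d\ge2$. Let each base clustering be a run of Lloyd's algorithm on the whole sample, with about $k=n^{\beta}$ random seeds and any fixed number of iterations. We prove that if $m\ge 1/(1-\beta)=\log n/\log(n/k)$, the leading eigenvectors of the normalized co-association matrix converge uniformly to the eigenfunctions of $-\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla)$. The infinite ensemble has the same limit, and the bound on $m$ is necessary up to a constant factor. For the customary choice $k=\sqrt n$, the ensemble is consistent if and only if $m\ge2$. The proof combines stochastic homogenization with two geometric results: a bound on the condition number of Lloyd's algorithm, and a bound on how often two partitions nearly share a union of clusters.

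## 1. Introduction

Ensemble clustering merges several partitions of a dataset into one (Strehl & Ghosh, 2002). In the usual protocol, $k$-means is run repeatedly from random seeds, with up to about $\sqrt n$ clusters per run. The consensus is then extracted from the matrix recording which pairs were grouped together (Fred & Jain, 2005; Huang et al., 2018).

Zhang et al. (2025) studied how many runs this takes. They model the base clusterings as independent random kernels whose mean has an eigengap bounded away from zero. They obtain consistency when $m,n\to\infty$ and $m\gg\log n$, and leave necessary conditions open.

The usual protocol lies outside that model. Its partitions are all fitted to the sample being clustered, and their number of clusters grows. As we show, the eigengap then vanishes like $k^{-2/d}$, so their perturbation argument would call for $m\gg k^{4/d}\log n$. Their limit is also defined only as an expectation, which does not reveal what structure of the data is found.

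We determine both the limit and the required ensemble size. A partition into many clusters already contains many nearly independent local experiments, so averaging over space can replace averaging over runs. Several runs are needed only so that the clusters of one bridge the boundaries of another. Our contributions are as follows.

- We prove that a bounded ensemble of actual $k$-means runs is consistent, and we identify its limit. The limit equals that of the infinite ensemble and does not depend on the weights or the number of iterations.
- We show that the smallest consistent ensemble has size of order $\log n/\log(n/k)$. It has size exactly two when $k=n^\beta$ with $0<\beta\le1/2$.
- We bound the condition number of $T$ Lloyd iterations by the $2T+2$ shortest edges of the minimum spanning tree of the seeds. The resulting tail exponent does not deteriorate with $T$.
- We prove an anti-concentration inequality for near-coincidences of partitions. It costs only a polynomial factor, although exponentially many unions of clusters could coincide.

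## 2. Preliminaries

### 2.1. Notations and General Assumptions

Let $\mathcal X\subset\mathbb R^D$ be a smooth compact submanifold without boundary, of dimension $d\ge2$ and not necessarily connected. The data $x_1,\dots,x_n$ are i.i.d. with a positive Lipschitz density $\rho$ on $\mathcal X$. We also write $\rho$ for their law. The Lebesgue measure of $S\subset\mathbb R^d$ is $|S|$, and $B_r$ is the ball of radius $r$ about the origin.

Let $k=n^{\beta+o(1)}$ with $0<\beta<1$. We fix integers $m\ge1$ and $T\ge0$, ratios $\alpha_1,\dots,\alpha_m\in(0,1]$, and positive weights $w_1,\dots,w_m$ with sum one.

The base clustering $\pi^{(t)}$ is generated as follows. Draw $\lceil\alpha_tk\rceil$ seeds from the data, uniformly with replacement and independently of the other runs. Perform $T$ Lloyd iterations on all $n$ points, using the Euclidean distance of $\mathbb R^D$. Finally, assign each point to its nearest center. Repeated seeds are merged, empty clusters are dropped, and ties go to the lexicographically first center.

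### 2.2. Co-Association Matrix

Let $\mathbf K^{(t)}_{ij}=1/N$ if $x_i$ and $x_j$ lie in a common cluster of $\pi^{(t)}$ of size $N$, and let it be zero otherwise. This is the degree-normalized similarity matrix of Zhang et al. (2025). The co-association matrices of the finite and the infinite ensemble are
$$\mathbf K^{\mathbf w}=\sum_{t=1}^m w_t\mathbf K^{(t)},\qquad \mathbf K^*=\mathbb E[\mathbf K^{\mathbf w}\mid x_1,\dots,x_n].$$

## 3. Consistency and Ensemble Size

Define
$$\mathcal E(f)=\int_{\mathcal X}|\nabla f|^2\rho^{1-2/d}\,dx,\qquad \mathcal L f=-\rho^{-1}\operatorname{div}\big(\rho^{1-2/d}\nabla f\big).$$
The operator $\mathcal L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and continuous eigenfunctions $\zeta_1,\zeta_2,\dots$, orthonormal in $L^2(\rho)$.

Consider symmetric $n\times n$ matrices with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Let $\hat{\mathbf Z}_i\in\mathbb R^q$ collect the $i$-th entries of the first $q$ orthonormal eigenvectors. We call the matrices **consistent with constant $\sigma>0$** if, in probability,
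$$k^{2/d}(1-\hat\lambda_q)\to\sigma\lambda_q\quad\text{for every }q,\tag{1}$$
and, whenever $\lambda_q<\lambda_{q+1}$,
$$\min_{\mathbf O^\top\mathbf O=\mathbf I}\ \max_{i\le n}\ \big|\sqrt n\,\mathbf O\hat{\mathbf Z}_i-(\zeta_1,\dots,\zeta_q)(x_i)\big|\to0.\tag{2}$$

**Key problems.**

- Sufficiency: how many base clusterings give (1) and (2)?
- Identification: does the infinite ensemble have the same limit?
- Necessity: when is an ensemble too small?

**Theorem 3.1.** *Under the general assumptions, if $m\ge1/(1-\beta)$, then $\mathbf K^{\mathbf w}$ is consistent. The constant $\sigma$ depends only on $d$, $T$, the ratios and the weights.*

*Proof.* See Appendix A.3. ∎

**Remark.** The design of the ensemble affects the limit only through the scalar $\sigma$, so all fixed positive weights give the same limiting embedding. Repeating a base clustering merely changes the weights. The sensitivity to repetition studied by Xu et al. (2026) therefore disappears asymptotically in this setting.

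**Theorem 3.2.** *Under the general assumptions, $\mathbf K^*$ is consistent for every $\beta\in(0,1)$, with some constant $\sigma^*>0$.*

*Proof.* See Appendix A.4. ∎

**Remark.** The embeddings of the finite ensemble in Theorem 3.1 and of the infinite ensemble thus become uniformly close. The operator $\mathcal L$ is the Laplace–Beltrami operator obtained by multiplying the metric by $\rho^{2/d}$, which makes the data uniform. For $d\ge3$, variation of $f$ is cheap where the density is low. For $d=2$, the energy does not depend on the density, which enters only through the normalization.

**Theorem 3.3.** *There is $c=c(d,T)>0$ with the following property. If $m=1$ or $m<c/(1-\beta)$, then the multiplicity of the eigenvalue $1$ of $\mathbf K^{\mathbf w}$ tends to infinity in probability. Any fixed number of leading eigenvectors can be chosen with supports of size $o(n)$. In particular, $\mathbf K^{\mathbf w}$ is not consistent.*

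*Proof.* See Appendix A.5. ∎

**Remark.** The smallest consistent ensemble has size between $\max\{2,c/(1-\beta)\}$ and $\lceil1/(1-\beta)\rceil$. For $\beta\le1/2$, *consistency holds if and only if $m\ge2$*.

## 4. Key Factors in Small Ensembles

Suppose that a small set is almost a union of clusters in every run. Its indicator is then almost fixed by $\mathbf K^{\mathbf w}$ and can displace an informative eigenvector. We call such a set a *trap*. There are about $k$ possible locations, so the probability of a trap at each must be $o(1/k)$, even when $m=2$.

Locally, a run resembles the *ideal* Lloyd algorithm, which moves each center to the Lebesgue centroid of its Voronoi cell in $\mathbb R^d$. The ideal algorithm commutes with translations and dilations, and we use these symmetries to break coincidences. The comparison is unstable when centers are close or cells are thin.

After $j$ ideal iterations, let $s_j$ be the least distance between centers and $b_j$ the least inradius of a cell, both capped at $1$. Lemma A.1 shows that the amplification of errors is controlled by
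$$\Lambda=\prod_{j=0}^T(s_jb_j)^{-1}.\tag{3}$$

**Theorem 4.1.** *Let $M\ge2$. Run the ideal algorithm from the periodic extension of at most $M$ seeds on a cubic torus of side at least $1$. Let $g_1\le g_2\le\cdots$ be the edge lengths of their minimum spanning tree, capped at $1$, with missing lengths set to $1$. Then, for some $C=C(d,T)$,*
$$\Lambda\le M^C/(g_1g_2\cdots g_{2T+2}).$$
*For Poisson seeds of intensity at most $M$ on a torus of volume at most $M$, and $0<u<1$,*
$$\mathbb P(g_1\cdots g_{2T+2}\le u)\le M^Cu^d\log^C(e/u).$$

*Proof.* See Appendix B.1. ∎

**Remark (Stability).** Up to logarithms, the tail exponent of $\Lambda$ is at least $d$ for every $T$. A degeneracy can survive one more iteration only if the seeds contain two more short edges.

**Theorem 4.2.** *Let $M\ge2$. Let $\mathcal P$ consist of at most $M$ disjoint measurable subsets of $B_M\subset\mathbb R^d$. Let $\mathcal Q$ consist of at most $M$ convex polytopes in $B_M$, with disjoint nonempty interiors and at most $M$ facets each. Call $(a,v)\in[1,2]\times B_1$ $\theta$-aligned if*
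$$|S\triangle S'|\le\theta|S'|$$
*for some union $S$ of members of $\mathcal P$ and some nonempty union $S'$ of members of $a\mathcal Q+v$. The set of $\theta$-aligned pairs has measure at most $M^{C}\theta^{d+1}$, where $C=C(d)$.*

*Proof.* See Appendix B.2. ∎

**Remark (Diversity).** No regularity is required of $\mathcal P$. At each location we can therefore hold the worst-conditioned run fixed and move the others. This is what makes $m=2$ accessible.

## 5. Instantiation of Theorem 3.1

Take two runs with $k=\sqrt n$ and equal weights. Let $\mathbf N$ be their contingency table, and let $\mathbf D_1,\mathbf D_2$ be the diagonal matrices of cluster sizes.

The matrices $\mathbf K^{(1)}$ and $\mathbf K^{(2)}$ are orthogonal projections. The singular values of $\mathbf D_1^{-1/2}\mathbf N\mathbf D_2^{-1/2}$ are the cosines of the principal angles between their ranges. A singular triple $(s,\mathbf a,\mathbf b)$ gives the eigenvalue $(1+s)/2$ of $\mathbf K^{\mathbf w}$, with eigenvector proportional to
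$$i\longmapsto(\mathbf D_1^{-1/2}\mathbf a)_{\pi^{(1)}(x_i)}+(\mathbf D_2^{-1/2}\mathbf b)_{\pi^{(2)}(x_i)}.$$
All eigenvalues above $1/2$ arise in this way. Thus one singular value decomposition of a table of side about $\sqrt n$ asymptotically reproduces the embedding of the infinite ensemble.

By conditioning on the ratios, (2) also holds when each $\alpha_t$ is drawn uniformly from $(0,1]$. This covers the practice of choosing the number of clusters at random up to $\sqrt n$.

## 6. Conclusion and Discussion

We have identified the limit of $k$-means ensembles with many clusters and the order of the ensemble size needed to reach it. In the customary range of $k$, two runs are necessary and sufficient.

The results are asymptotic and give no rate, so larger ensembles may still help at a given sample size, especially when $d$ is large. The number of Lloyd iterations is arbitrary but fixed. Running Lloyd's algorithm to convergence, manifolds with boundary, and the exact threshold for $\beta>1/2$ are not covered.

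## References

Akcoglu, M. A. and Krengel, U. Ergodic theorems for superadditive processes. *J. Reine Angew. Math.*, 323, 1981.

Armstrong, S. and Venkatraman, R. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149, 2023.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

Calder, J. and García Trillos, N. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 60, 2022.

Dal Maso, G. and Modica, L. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.*, 368, 1986.

Dorronsoro, J. R. A characterization of potential spaces. *Proc. AMS*, 95, 1985.

Flegel, F. Localization of the principal Dirichlet eigenvector in the heavy-tailed random conductance model. *Electron. J. Probab.*, 23, 2018.

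Fred, A. and Jain, A. K. Combining multiple clusterings using evidence accumulation. *IEEE TPAMI*, 27, 2005.

García Trillos, N. and Slepčev, D. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.*, 45, 2018.

García Trillos, N., Gerlach, M., Hein, M., and Slepčev, D. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 20, 2020.

Huang, D., Wang, C.-D., and Lai, J.-H. Locally weighted ensemble clustering. *IEEE Trans. Cybern.*, 48, 2018.

Jain, B. Asymptotic behavior of mean partitions in consensus clustering. arXiv:1512.06061, 2015.

Kesten, H. Aspects of first passage percolation. *Lecture Notes in Math.*, 1180, 1986.

Liu, H., Wu, J., Liu, T., Tao, D., and Fu, Y. Spectral ensemble clustering via weighted k-means: Theoretical and practical evidence. *IEEE TKDE*, 29, 2017.

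Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.

Stampacchia, G. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

Strehl, A. and Ghosh, J. Cluster ensembles: A knowledge reuse framework for combining multiple partitions. *JMLR*, 3, 2002.

Ting, D., Huang, L., and Jordan, M. An analysis of the convergence of graph Laplacians. *ICML*, 2010.

Topchy, A., Law, M., Jain, A. K., and Fred, A. Analysis of consensus partition in cluster ensemble. *ICDM*, 2004.

Xu, J., Zhang, Y., Chen, Y., Guo, Y., Du, L., Li, T., and Duan, L. Multiplicity is not diversity: Replication-invariant ensemble clustering. arXiv:2612.34653, 2026.

Zhang, X., Qiu, H., Liang, W., Liu, H., Hou, J., and Jia, Y. Generalization performance of ensemble clustering: From theory to algorithm. *ICML*, 2025. arXiv:2506.02053.

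# Appendix

## A. Overview of the Appendix

Appendix A states four lemmas and derives Theorems 3.1–3.3 from them. Appendix B proves Theorems 4.1 and 4.2 and the lemmas. Appendix C discusses related work.

### A.1. Conventions

Positive constants $C,c$ do not depend on $n$. The symbol $\ell_n$ denotes a power of $\log n$ whose exponent may change from line to line. *Negligible* means $O(n^{-A})$ for every $A$. Put
$$h=k^{-1/d},\qquad\varepsilon=\big(h+(k/n)^{1/d}\big)\log^{10}n.$$

**Cells.** With probability tending to one, there is a measurable map $\tau:\mathcal X\to\{x_1,\dots,x_n\}$ whose fibers have $\rho$-mass $1/n$ and which satisfies $|\tau(x)-x|\le n^{-1/d}\log n$ (García Trillos et al., 2020, Theorem 2). If $\mathcal X$ is disconnected, we first multiply $\rho$ on each component by the factor $1+o(1)$ that matches its empirical mass. This changes no estimate or limit below.

Fix such a sample, so that only the seeds are random. Generate each seed as $\tau(\xi)$, where the *pre-seeds* $\xi$ are i.i.d. with law $\rho$.

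A *cell* is the preimage of a cluster under $\tau$. Let $P_t$ replace $u\in L^2(\rho)$ by its mean $u_V$ on each cell $V$ of run $t$. Then $\sum_tw_tP_t$ and $\mathbf K^{\mathbf w}$ have the same nonzero eigenvalues. The corresponding eigenfunctions take the values $\sqrt n\hat{\mathbf Z}_i$ on the fibers. Define
$$\mathcal E_n(u)=h^{-2}\sum_tw_t\int(u-P_tu)^2d\rho=\sum_Ve_V(u),$$
where, for a cell $V$ of run $t$,
$$e_V(u)=\frac{w_t}{2h^2\rho(V)}\iint_{V\times V}(u(x)-u(x'))^2\,d\rho\,d\rho.\tag{4}$$
Any two cells satisfy
$$\rho(V\cap V')(u_V-u_{V'})^2\le Ch^2(e_V+e_{V'}).\tag{5}$$

**Windows.** For $y\in\mathcal X$, translate $y$ to the origin and magnify by $1/h$. Identify the part of the manifold within distance $\log^4n$ with its projection on the tangent plane $\mathbb R^d$. We call this the *window* at $y$, and write $B_r(y)$ for its ball $B_r$.

In a window, $\tau$ moves points by at most $\varepsilon$, and $k\rho$ has Lebesgue density $\rho(y)(1+O(\varepsilon))$. Compare the pre-seeds of run $t$ in the window with a Poisson process of intensity $\alpha_t\rho(y)$. On configurations with at most $\log^{4d+1}n$ points, the ratio of the binomial and Poisson densities is $1+o(1)$ uniformly. The other configurations have negligible probability under both laws. We call this the *Poisson comparison*.

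Let $\Omega$ be the event that, for every run and every $y$, the window contains at most $\log^{4d+1}n$ pre-seeds and $B_{\log n}(y)$ contains at least one. Its complement is negligible because $d\ge2$, and we work on $\Omega$.

An iteration at most doubles the largest distance from a data point to its center. Hence every cluster lies within $C\log n$ window units of its center and its seed. In particular, at most $\ell_n$ cells meet a window.

The *ideal run* at $y$ is the ideal algorithm started from the pre-seeds of the window, completed outside it by a unit lattice. By the next lemma, the completion plays no role.

### A.2. Four lemmas

A run is *$r$-dense at $y$* if every ball of radius $r$ inside $B_{\Gamma r}(y)$ contains one of its pre-seeds. Here $\Gamma=\Gamma(T)$ is a sufficiently large constant.

**Lemma A.1.** *Let $1\le r\le2\log^3n$, and let a run be $r$-dense at $y$.*

1. *At every iteration, each actual or ideal cell whose convex hull meets $B_{\Gamma r/2}$ lies within $\Gamma r/100$ of its seed. It is determined by the seeds within $\Gamma r/100$ of that seed.*
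2. *Let $\Lambda(y,r)$ be the product (3), computed from the ideal cells meeting $B_{\Gamma r/2}$ and the distances from their centers to all other centers. Put $\theta=Cr^C\varepsilon\Lambda(y,r)$. If $\theta\le1/2$, the final actual and ideal cells $V,V^\circ$ of each pre-seed in $B_{\Gamma r/4}$ satisfy*
$$(1-\theta)V^\circ\subset V\subset(1+\theta)V^\circ,$$
*where the dilations are about the center of a largest ball in $V^\circ$.*

*(Proof in Appendix B.3.)*

A run fails to be $r$-dense with probability at most $Ce^{-cr^d}$. This has two consequences.

First, let $\Delta(x)$ be $h^{-1}$ times the largest diameter of a cell containing $x$. Then
$$\sup_{n,x}\mathbb E\Delta(x)^j<\infty\quad\text{for every }j.\tag{6}$$

Second, we have *local convergence*. Run the ideal algorithm on independent Poisson processes in $\mathbb R^d$ of intensities $\alpha_t\rho(y)$. This gives stationary, isotropic, mixing tessellations. They can be coupled with the actual runs so that, with probability tending to one, the inclusions of Lemma A.1 hold in any fixed ball with $\theta\to0$.

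**Lemma A.2.** *Let $m\ge1/(1-\beta)$ and $r_*=\log^3n$. Fix an $h$-net of $\mathcal X$ with $O(k)$ points. With probability tending to one, no net point $y$ admits nonempty sets $S_1,\dots,S_m\subset B_{r_*}(y)$ such that $S_t$ is a union of cells of run $t$ and*
$$\rho(S_s\triangle S_t)\le\varepsilon\rho(S_t)\quad\text{for all }s,t.$$
*(Proof in Appendix B.4.)*

We say that a statement holds *typically* if, for each $\delta>0$, there are events of probability at least $1-\delta-o(1)$ such that it holds along every sequence of outcomes from these events. Constants may depend on $\delta$. Typical convergence implies convergence in probability.

By Markov's inequality and a diagonal argument, countably many nonnegative quantities with bounded expectations are typically bounded. Likewise, if $Y_{n,j}\ge0$ and $\limsup_n\mathbb EY_{n,j}\le4^{-j}$, then typically $\lim_j\limsup_nY_{n,j}=0$.

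**Lemma A.3.** *Let $m\ge1/(1-\beta)$ and $p=2d/(d+1)$. Typically there are linear maps $I_n:L^2(\rho)\to W^{1,p}(\mathcal X)$ with the following properties.*

- *(a) $\|I_nu\|_{W^{1,p}}^2\le C(\|u\|_2^2+\mathcal E_n(u))$.*
- *(b) $\|u-I_nu\|_2^2\le h^{1/2}\mathcal E_n(u)$.*
- *(c) If $\mathcal E_n(u_n)$ is bounded, then $\lim_{A\to\infty}\limsup_n\rho\{|u_n-I_nu_n|>Ah\}=0$.*

*(Proof in Appendix B.5.)*

**Lemma A.4.** *Let $m\ge1/(1-\beta)$. There is $\sigma>0$, depending only on $d$, $T$, the ratios and the weights, such that the following typically hold.*

- *(a) If $u_n\to f$ in $L^2$, then $\liminf\mathcal E_n(u_n)\ge\sigma\mathcal E(f)$.*
- *(b) There are linear maps $R_n$ such that every smooth $f$ satisfies $\|R_nf-f\|_2\le o(1)\|f\|_{C^2}$ and $\mathcal E_n(R_nf)\le\sigma\mathcal E(f)+o(1)\|f\|_{C^2}^2$.*

*(Proof in Appendix B.6.)*

### A.3. Proof of Theorem 3.1

**Convergence in $L^2$.** Let $u_{n,q}$ be the orthonormal eigenfunctions, so that $\mathcal E_n(u_{n,q})=h^{-2}(1-\hat\lambda_q)$. Lemma A.4(b) and the min–max principle give $\limsup\mathcal E_n(u_{n,q})\le\sigma\lambda_q$.

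The space $W^{1,p}$ embeds continuously in $L^{2d/(d-1)}$ and compactly in $L^2$. By Lemma A.3, every subsequence has a further subsequence along which $u_{n,q}\to f_q$ in $L^2$ for all $q$. The $f_q$ are orthonormal, and $\mathcal E(f_q)\le\lambda_q$ by Lemma A.4(a). By induction, $f_q$ is an eigenfunction with eigenvalue $\lambda_q$. Lemma A.4(a) now gives (1).

**A Sobolev inequality.** Let $\Pi$ average over the fibers of $\tau$, and suppose $\phi=\Pi\phi$. Write $\phi=\Pi I_n\phi+\Pi(\phi-I_n\phi)$. The norm of $\Pi:L^2\to L^{p_1}$ is at most $n^{1/2-1/p_1}$. For a fixed $p_1>2$ close enough to $2$, Lemma A.3 therefore gives
$$\|\phi\|_{p_1}^2\le C(\|\phi\|_2^2+\mathcal E_n(\phi)).\tag{7}$$

**Uniform convergence.** We use the iteration of Stampacchia (1965). Write $u=u_{n,q}$, fix $\eta>0$, and choose a smooth $f$ with $|f-f_q|\le\eta$. For $a\in[2\eta,3\eta]$, put
$$F=f\circ\tau,\qquad\phi=(u-F-a)_+,\qquad A_a=\{\phi>0\}.$$
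Then $\rho(A_{2\eta})\to0$. By (4) and the eigenvalue equation,
$$\mathcal E_n(\phi)\le\mathcal E_n(u-F,\phi)\le C\int(1+\phi)\phi\,d\rho+C\,\mathcal E_n(\phi)^{1/2}\Big(\int_{A_a}(1+\Delta)^2d\rho\Big)^{1/2}.$$
For the last term, only pairs with a point in $A_a$ contribute to $\mathcal E_n(F,\phi)$.

Insert this into (7), and absorb $\|\phi\|_2^2\le\rho(A_a)^{1-2/p_1}\|\phi\|_{p_1}^2$. By (6) and Hölder's inequality, $\|\phi\|_{p_1}^2\le C_\gamma\rho(A_a)^\gamma$ for every $\gamma<1$. Choose $\gamma>2/p_1$. For $a'>a$,
$$\rho(A_{a'})\le C(a'-a)^{-p_1}\rho(A_a)^{p_1\gamma/2}.$$
The last exponent exceeds one. Iterating at the levels $3\eta-2^{-j}\eta$ shows that $\rho(A_{3\eta})=0$ for large $n$. The same argument applies to $-u$. Since $\eta$ is arbitrary, (2) follows. ∎

### A.4. Proof of Theorem 3.2

The form associated with $\mathbf K^*$ is $\mathcal E_n^*=\mathbb E\mathcal E_n$. Averaging independent copies of the ensemble leaves it unchanged, so we may assume $m\ge1/(1-\beta)$.

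For each deterministic $u$, Markov's inequality gives an outcome for which Lemma A.3(a,b) holds and $\mathcal E_n(u)\le3\mathcal E^*_n(u)$. Thus compactness and (7) hold for $\mathcal E_n^*$. It remains to prove the analogue of Lemma A.4. Appendix A.3 then applies with $\mathbb E\Delta^2$ in place of $\Delta^2$.

Let $V_t^\circ$ be the cell containing the origin in the ideal Poisson run of intensity $\alpha_t$. Set
$$\kappa(|z|)=\sum_tw_t\,\mathbb E\frac{1\{z\in V_t^\circ\}}{|V_t^\circ|},\qquad\sigma^*=\frac1{2d}\int\kappa(|z|)|z|^2dz\in(0,\infty).$$
By stationarity, each expectation is the cell intensity times the mean of $|V\cap(V+z)|/|V|$ over a typical cell. Hence $\kappa$ is continuous. Also, $\sigma^*|e|^2$ is the weighted mean within-cell variance of $x\mapsto e\cdot x$.

For smooth $f$, Taylor's formula, local convergence and (6) give $\mathcal E_n^*(f)\to\sigma^*\mathcal E(f)$. This supplies the upper bound on every finite-dimensional space of smooth functions.

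For the lower bound, write
$$\mathcal E_n^*(u)=\frac1{2h^2}\iint K_n(x,x')(u(x)-u(x'))^2d\rho\,d\rho.$$
Work in a chart, with $|z|_x$ the Riemannian length. If $x_n\to x$, local convergence and Fatou's lemma give
$$\liminf h^dK_n(x_n,x_n+hz)\ge\kappa(\rho(x)^{1/d}|z|_x).$$
Let $u_n\to f$ with bounded energy, so that $f\in W^{1,p}$. For each $z$, the quotients $(u_n(x+hz)-u_n(x))/h$ converge to $\partial_zf$ in distributions. Apply weak lower semicontinuity in $x$ and Fatou's lemma in $z$, and sum over disjoint charts. This yields $\liminf\mathcal E_n^*(u_n)\ge\sigma^*\mathcal E(f)$. ∎

### A.5. Proof of Theorem 3.3

The indicator of a cluster common to all runs is an eigenvector with eigenvalue $1$. On $\Omega$, every cluster has $o(n)$ points. This settles $m=1$.

Now let $m\ge2$. Choose at least $ck$ points $y$ whose balls $B_{2\Gamma}(y)$ are disjoint. In each $B_\Gamma(y)$, fix $J=J(d,T)$ data points that meet every ball of radius $1/2$ inside it.

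Consider the event that every run has exactly one pre-seed in each of these $J$ fibers and no other pre-seed in $B_{2\Gamma}(y)$. On this event all runs are $1$-dense at $y$ and have the same seeds near $y$. By Lemma A.1, they produce the same cluster at $y$.

If the numbers of seeds are Poisson with the prescribed means, these events are independent, and each has probability at least $c(k/n)^{Jm}$. Their expected number is at least $n^{\beta-Jm(1-\beta)+o(1)}$.

If $m<1/(2J(1-\beta))$, then $\beta>1/2$ and the exponent is positive. By Chernoff's bound, at least $n^c$ of the events occur, except with probability $e^{-n^c}$. Conditioning on the exact numbers of seeds multiplies the failure probability by $O(k^{m/2})$. ∎

## B. Detailed Proof

### B.1. Proof of Theorem 4.1

We use two facts about a convex body. Its inradius $b$ is at least its volume divided by its surface area. Its centroid is at distance at least $2b/(d+1)$ from its boundary.

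For a set $Z$ of centers on the torus, join points at distance at most $\eta$. Let $N(Z,\eta)$ be the number of points minus the number of components. By Kruskal's algorithm, this is the number of spanning tree edges of length at most $\eta$.

Let $\eta\le1/(4M)$, so that each component lifts to a finite set $A\subset\mathbb R^d$. If $A$ is a single point, its cell has inradius at least $\eta/2$.

Otherwise, the normal cones at the vertices of $\operatorname{conv}A$ tile $\mathbb R^d$, and each lies in a half-space. Two of them therefore occupy a fraction at least $1/(2M)$ of all directions. The cell of such a vertex contains the part of its cone within distance $\eta/2$ of the vertex. So that cell has inradius at least $c\eta/M$.

Call a cell *thin* if its inradius is below $c\eta/M$. The number of thin cells is at most
$$\sum_A(\#A-2)_+\le(N(Z,\eta)-1)_+.$$
Let $Z'$ be the set of centroids. The centroid of a cell that is not thin is isolated in $Z'$ at scale $c'\eta/M$. Hence
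$$N(Z',c'\eta/M)\le(N(Z,\eta)-2)_+.$$
Taking $\eta=g_{i+2}(Z)/(4M)$ gives $g_i(Z')\ge cM^{-2}g_{i+2}(Z)$. Taking $\eta=g_2(Z)/(4M)$ leaves no thin cell, so every inradius is at least $cM^{-2}g_2(Z)$. By iteration,
$$s_j\ge M^{-C}g_{2j+1},\qquad b_j\ge M^{-C}g_{2j+2}.$$
This proves the first claim.

If $g_1\cdots g_{2T+2}\le u$, the seeds contain a forest with $J\le2T+2$ edges, each shorter than $1$, whose lengths have product at most $u$. By the Mecke formula, the expected number of such forests is at most
$$M^C\sum_{J\le2T+2}\Big|\Big\{(y_1,\dots,y_J)\in B_1^J:\prod_i|y_i|\le u\Big\}\Big|\le M^Cu^d\log^C(e/u).\qquad∎$$

### B.2. Proof of Theorem 4.2

We may assume that $\theta$ is below any fixed negative power of $M$, since otherwise the bound is trivial.

**Step 1: reduction to polytopes.** Consider the functions $1_S/|S|$ for all unions $S$ that occur in some alignment. They span a space of dimension at most $M$. Choose among them a basis $1_{S_j}/|S_j|$ of maximal absolute determinant. By Cramer's rule, every such $S$ satisfies
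$$\frac{1_S}{|S|}=\sum_jc_j\frac{1_{S_j}}{|S_j|},\qquad|c_j|\le1.$$
Fix an aligned partner $S_j'$ for each $S_j$, and put $F=|S|\sum_jc_j1_{S_j'}/|S_j|$. Then $\|F-1_S\|_1\le2M\theta|S|$. So $\{F>1/2\}$ differs from $S$ by volume at most $4M\theta|S|$.

The at most $M^3$ facet hyperplanes of the polytopes in the $S_j'$ cut a surrounding cube into at most $M^C$ polytopes. Every such $F$ is constant on each of them. After replacing $M$ by $M^C$ and $\theta$ by $CM\theta$, we may therefore assume that $\mathcal P$ also consists of polytopes with at most $M$ facets.

**Step 2: polynomially many candidates.** For $\gamma\ge0$, join $V\in\mathcal P$ to $V'\in\mathcal Q$ if $|V\cap(aV'+v)|>\gamma$. We claim that at most $M^C$ graphs arise as $(a,v,\gamma)$ varies. We use the following bound: $N\ge2$ polynomials of bounded degree in a bounded number of variables realize at most $N^C$ sign patterns (Pollack & Roy, 1993).

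The constraints defining $V\cap(aV'+v)$ have fixed normals, and their offsets are affine in $(a,v)$. Thus each candidate vertex, and its slack in each constraint, is affine in $(a,v)$.

The signs of all these slacks divide the parameters into at most $M^C$ convex classes. On each class the face lattices are fixed. A fixed triangulation then expresses every intersection volume as a polynomial of degree at most $d$. A second application of the sign pattern bound proves the claim.

Given an alignment $(S,S')$, take $\gamma=\theta|S'|$. No edge joins a polytope used in $S$ or $S'$ to an unused one. Take the component of the largest polytope in $S'$, and let $S_0\subset S$ and $S_0'\subset S'$ be its two unions.

The set $S_0\triangle S_0'$ is covered by $S\triangle S'$ and by intersections of nonadjacent polytopes. Hence
$$|S_0\triangle S_0'|\le(M^2+1)\gamma\le\theta'|S_0'|,\qquad\theta'=2M^3\theta.$$
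Here $S_0'=aU+v$ for a union $U$ of members of $\mathcal Q$. There are at most $M^C$ possible pairs $(S_0,U)$.

**Step 3: one candidate.** Fix $(S_0,U)$. Comparing volumes confines $a$ to an interval of length $C\theta'$.

Fix $a$ as well, and put $W=aU$. The difference of any two admissible translations lies in the compact set
$$G=\{v:|W\triangle(W+v)|\le2\theta'|W|\}.$$
Let $j=\lfloor1/(2\theta')\rfloor$. By the triangle inequality, every $v$ in the $j$-fold sum $G+\dots+G$ satisfies $|W\cap(W+v)|\ge|W|/2$. Since $\int|W\cap(W+v)|\,dv=|W|^2$, this sum has volume at most $2|W|$.

The Brunn–Minkowski inequality gives $j^d|G|\le2|W|$. So the admissible translations have measure at most $M^C\theta^d$. Integrate over $a$ and sum over the candidates. ∎

### B.3. Proof of Lemma A.1

**Part 1.** Put $R_j=2\cdot3^jr$. We show by induction that every point of $U_j=B_{\Gamma r-10R_j}$ is within $R_j$ of a center after $j$ iterations. For $j=0$, this follows from density.

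The convex hull of a cluster and its center lies in that center's Voronoi region in $\mathbb R^D$. On $\Omega$ it also lies within $\varepsilon$ of the tangent plane.

Suppose this hull comes within $\varepsilon$ of $B_{\Gamma r-20R_j}$. The point where it does so is within $R_j+2\varepsilon$ of the center. So is the whole hull. Otherwise, a segment from the center would contain a point within $\varepsilon$ of $U_j$ and farther than $R_j+2\varepsilon$ from its nearest center.

Such a center thus moves by at most $R_j+2\varepsilon$, which proves the induction step. A new center lies in the old hull, so none enters from farther away. Each update in this region involves only centers within $3R_j$. Part 1 follows when $\Gamma$ is a large multiple of $3^T$. For the ideal run, the same argument applies with $\varepsilon=0$.

**Part 2.** Suppose corresponding actual and ideal centers differ by at most $\varepsilon_j\ge\varepsilon$, starting from $\varepsilon_0=\varepsilon$. Replacing $x$ by $\tau(x)$ and ideal centers by actual ones changes each relevant squared distance by at most $Cr\varepsilon_j$. The comparison of two centers can therefore change only within $Cr\varepsilon_j/s_j$ of their ideal bisector.

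Dilation by $1\pm\theta_j$ moves each supporting hyperplane of an ideal cell by at least $\theta_jb_j$. Hence the asserted inclusions hold at step $j$ with
$$\theta_j=Cr\varepsilon_j/(s_jb_j),$$
provided $\theta_j\le1/2$. The density is constant up to a factor $1+O(\varepsilon)$, so the two means differ by at most $\varepsilon_{j+1}=Cr\theta_j$. Iterating on balls that shrink by $CR_j$ at each step gives $\theta_T\le Cr^C\varepsilon\Lambda(y,r)$. ∎

### B.4. Proof of Lemma A.2

Fix $y$, and write $\Lambda_t=\Lambda(y,r_*)$ for run $t$. Periodize the pre-seeds in the cube of side $8\Gamma r_*$ about the origin. By Lemma A.1, this leaves the relevant ideal cells unchanged. Theorem 4.1 and the Poisson comparison give
$$\mathbb P(\Lambda_t\ge A)\le\ell_nA^{-d}\qquad(1\le A\le n).\tag{8}$$
The same bound holds with $2r_*$ in place of $r_*$, and for Poisson seeds.

Fix $s$. We bound the probability that the sets $S_t$ exist and that $\Lambda_s=\max_t\Lambda_t$. Condition on run $s$, and let $\mathcal P$ consist of its cells inside $B_{r_*}$.

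Fix $t\ne s$ and a dyadic $A\le1/(\ell_n\varepsilon)$, and suppose $A\le\Lambda_t<2A$. By Lemma A.1, the ideal cells corresponding to $S_t$ have a union $S'$ with
$$|S_s\triangle S'|\le\ell_n\varepsilon A|S'|.$$
Let $E_t(A)$ be the event that $\Lambda_t\ge A$ and that some union of members of $\mathcal P$ is this close to a nonempty union of ideal cells of run $t$ meeting $B_{\Gamma r_*/2}$.

To estimate its probability, take a Poisson process $\omega$ of intensity $\alpha_t\rho(y)$. Independently take $a$ uniform in $[1,1+\log^{-4d-2}n]$ and $v$ uniform in $B_1$. The Poisson comparison also holds for $a\omega+v$, so we may use these points as pre-seeds.

The ideal algorithm commutes with $x\mapsto ax+v$. In particular, $\Lambda_t\ge A$ forces $\Lambda(y,2r_*)\ge A$ for $\omega$. This is an event of $\omega$ alone, with probability at most $\ell_nA^{-d}$. Given $\omega$, outside a negligible event, apply Theorem 4.2 with $M=\ell_n$. We obtain
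$$\mathbb P(E_t(A)\mid\text{run }s)\le\ell_nA^{-d}(\varepsilon A)^{d+1}=\ell_n\varepsilon^{d+1}A.$$

Sum over dyadic $A\le\min\{\Lambda_s,1/(\ell_n\varepsilon)\}$. The remaining case $\Lambda_t\ge1/(\ell_n\varepsilon)$ has probability at most $\ell_n\varepsilon^d$, and matters only if $\Lambda_s\ge1/(\ell_n\varepsilon)$. Thus run $t$ must lie in an event of conditional probability at most
$$\ell_n\varepsilon^d\min\{1,\varepsilon\Lambda_s\}.$$
These events are conditionally independent for $t\ne s$. By (8) and $d\ge2$, we have $\mathbb E\min\{1,\varepsilon\Lambda_s\}\le\ell_n\varepsilon$. Summing over $s$ and over the net bounds the total probability by
$$\ell_n\,k\,\varepsilon^{d(m-1)+1}.$$
Now $\varepsilon^d=n^{-\min\{\beta,1-\beta\}+o(1)}$. The hypothesis gives $m\ge2$ and $(m-1)(1-\beta)\ge\beta$. Hence $k\varepsilon^{d(m-1)}\le n^{o(1)}$, and the remaining factor $\varepsilon$ makes the bound tend to zero. ∎

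### B.5. Proof of Lemma A.3

It suffices to construct $I_n$ on a cube compactly contained in a chart, and then use a partition of unity.

**Step 1: good points.** Call $y$ *$(r,M)$-good* if both of the following hold.

- Every run is $r$-dense at $y$, has at most $M$ pre-seeds in $B_{\Gamma r}$, and has $\Lambda(y,r)\le M$.
- The ideal cells of all runs that meet $B_{2r}$ are connected through overlaps of volume at least $1/M$.

This event depends only on the pre-seeds in $B_{\Gamma r}(y)$.

In the Poisson model, the cells meeting a ball are almost surely connected through overlaps of positive volume. Otherwise, runs 1 and 2 would share a boundary piece of positive $(d-1)$-dimensional measure. Independence and translation invariance rule this out.

Letting $M\to\infty$, the probability of not being good thus decreases to at most $Ce^{-cr^d}$. By Dini's theorem, the convergence is uniform in $\rho(y)$. So we can make this probability as small as we wish, for all $y$ and all large $n$.

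Let $e_y$ be the sum of $e_V(u)$ over cells inside $B_{\Gamma r}(y)$. Suppose $y$ is good and the convex hulls of $V$ and $V'$ meet $B_r(y)$. For large $n$, Lemma A.1 transfers the ideal overlaps to the actual cells. Chaining (5) gives
$$h^d(u_V-u_{V'})^2+\int_{V'}(u-u_V)^2d\rho\le C(r,M)h^2e_y.\tag{9}$$

**Step 2: interpolation.** Take a coordinate lattice of spacing $crh$, with $c$ so small that $B_{r/2}(z)$ contains all lattice cubes at the site $z$. Goodness has a dependence range, in lattice steps, that is independent of $r$ and $M$. Call two sites $*$-adjacent if they lie in a common lattice cube.

Fix $r,M$ so that bad sites are sufficiently unlikely. There are at most $C^j$ $*$-connected sets of $j$ sites through a given site, and each contains $cj$ sites with disjoint dependence regions. By the Poisson comparison, for $j\le\log^2n$, a site lies in a bad $*$-component of at least $j$ sites with probability at most $C2^{-j}$ plus a negligible term. Typically, therefore, all bad components have at most $\log^2n$ sites, and every power of their size has a bounded average over sites.

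Add to each bad component the sites it encloses, and call the maximal resulting sets *holes*. The remaining sites are *core* sites, and they are good. Distinct holes are not $*$-adjacent. The exterior $*$-boundary of a finite $*$-connected set is connected in the lattice (Kesten, 1986, Lemma 2.23). Each hole is thus surrounded by a connected set of core sites.

At a core site $z$, let $u_z$ be the mean of $u$ on the cell of run 1 containing $z$. On a hole, use the value at one fixed surrounding site. Let $I_nu$ be the multilinear interpolation of these values.

Apply (9) along edges between core sites, including along the boundary of each hole. With $N_z$ equal to one plus the total size of the holes $*$-adjacent to $z$, we get
$$\int|\nabla I_nu|^p\le Ch^d\sum_{z\text{ core}}N_z^C(h^{-d}e_z)^{p/2}\le C\mathcal E_n(u)^{p/2}.$$
The last step uses Hölder's inequality, $p<2$, and $\sum_ze_z\le C\mathcal E_n(u)$. Together with (b), this proves (a).

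**Step 3: proof of (b).** Let $V$ be a cell of run 1, and let $y$ be a net point within distance $h$ of it. Let $M_n=\ell_n$ bound the number of cells in a window. Join two cells if their overlap has mass at least $\varepsilon\rho(V)/(2M_n^2)$.

Suppose the component of $V$ stays inside $B_{r_*}(y)$. Its unions $S_t$ then satisfy
$$\rho(S_s\triangle S_t)\le\varepsilon\rho(V)/2,\qquad\rho(S_t)\ge\rho(V)/2.$$
This contradicts Lemma A.2. Hence a chain of at most $M_n$ joined cells leads from $V$ out of $B_{r_*}(y)$.

The convex hulls of these cells have a connected union of diameter at least $r_*/2$. Holes have diameter $O(\log^2n)$ and are mutually nonadjacent. So one of the hulls meets $B_r(z)$ for a core site $z$.

Use (5) along the chain, then (9), then the edge bounds of Step 2. Since $\rho(V)\le\ell_nh^d$,
$$\int_V(u-I_nu)^2d\rho\le\ell_nh^2\varepsilon^{-1}\sum_{V'\text{ in the window}}e_{V'}(u).$$
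On summing over $V$, each term appears at most $\ell_n$ times. Since $\varepsilon\ge h$, (b) follows.

**Step 4: proof of (c).** Given $\eta>0$, cover the coordinate cube by balls $B_{r'}(y)$ with bounded overlap. For large $r'$ and then large $M'$, all but a fraction $\eta$ of them have an $(r',M')$-good center and contain a core site $z$. This follows from Step 1 and the moment bounds for holes.

On each such ball, (9) and multilinearity give
$$\int_{B_{r'}(y)}(u-u_z)^2d\rho\le C_\eta h^2e_y,\qquad\sup_{B_{r'}(y)}|I_nu-u_z|\le C_\eta h^{1-d}\int_{B_{2r'}(y)}|\nabla I_nu|,$$
where $e_y$ is now defined at scale $r'$. Markov's inequality yields $\rho\{|u-I_nu|>Ah\}\le C\eta+C_\eta/A$ for $A\ge1$. ∎

### B.6. Proof of Lemma A.4

**Step 1: the constant.** Consider the ideal Poisson runs of intensities $\alpha_t$, with averaging operators $P_t^\circ$. For a bounded Borel set $Q$ and $e\in\mathbb R^d$, let
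$$\nu(Q,e)=\inf\Big\{\sum_tw_t\int_Q(u-P_t^\circ u)^2dx:\ u=e\cdot x\text{ on every cell not contained in }Q\Big\}.$$
This is a quadratic form in $e$. It is stationary, and it is subadditive in $Q$ because competitors on disjoint sets can be glued. Testing with $e\cdot x$ bounds it by the integral over $Q$ of an integrable stationary field.

The subadditive ergodic theorem (Akcoglu & Krengel, 1981) shows that $\nu(LQ,e)/|LQ|$ converges in $L^1$ to a deterministic limit as $L\to\infty$, for each parallelepiped $Q$. Packing copies of one parallelepiped into a much larger copy of another shows that the limit does not depend on $Q$. By isotropy it equals $\sigma|e|^2$ for some $\sigma\ge0$. At intensities $\alpha_t\rho(x)$, scaling changes it to
$$a_x(e)=\sigma\rho(x)^{-2/d}|e|_x^2.$$

Let $O$ be a cube compactly contained in a chart. Tile it, up to a vanishing remainder, by coordinate cubes $Q$ of side $Lh$ with corners $x_Q$. Define $\nu_n(Q,e)$ as above, using the actual cells, the measure $\rho$ and the prefactor $h^{-2}$.

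This minimization is finite-dimensional, since averaging $u$ over each unconstrained intersection of $m$ cells lowers the energy. Truncation keeps the values within the range of $e\cdot x$ on the cells meeting $Q$. Almost surely, no ideal cell touches the boundary of the limiting parallelepiped from inside.

Local convergence therefore gives convergence of the normalized minimum for fixed $L$, and (6) gives uniform integrability. By dominated convergence in $x$,
$$\lim_{L\to\infty}\limsup_n\mathbb E\sum_Q\rho(Q)\Big(\sup_{|e|=1}\Big|\frac{\nu_n(Q,e)}{\rho(Q)}-a_{x_Q}(e)\Big|+1\{Q\text{ is coarse}\}\Big)=0.\tag{10}$$
Here $Q$ is *coarse* if it meets a cell of coordinate diameter at least $\sqrt Lh$. Choose scales $L_j$ with $L_{j+1}/L_j\to\infty$ along which the limit superior in (10) is at most $4^{-j}$. We use only countably many cubes $O$.

**Step 2: proof of (b).** Let $\phi_Q(e)$ be a minimizer for $\nu_n(Q,e)$ minus $e\cdot x$. Choose it for the coordinate vectors and extend linearly in $e$. This preserves minimality because the Euler–Lagrange equations are linear. The function $\phi_Q(e)$ vanishes on all cells not contained in $Q$, and $|\phi_Q(e)|\le\ell_nh|e|$ for fixed $L$.

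Take finitely many disjoint cubes $O$ covering all but mass $\eta$, and set
$$R_nf=f+\sum_Q\phi_Q(df(x_Q)).$$
On cells meeting $Q$, the Taylor remainder of $f$ is at most $\ell_nh^2\|f\|_{C^2}$. So the cubes contribute $\sum_Q\nu_n(Q,df(x_Q))+o(1)\|f\|_{C^2}^2$ to the energy. By (6), the rest contributes at most $C\sqrt\eta\,\|f\|_{C^1}^2$. Apply (10), and let $L\to\infty$ and $\eta\to0$ diagonally.

If $\sigma$ were zero, Lemma A.3 applied to $R_nf$ would give $\|f\|_{W^{1,p}}\le C\|f\|_2$ for all smooth $f$. This is false, so $\sigma>0$.

**Step 3: a scale at which $u_n$ is nearly affine.** To prove (a), we may assume that $\mathcal E_n(u_n)$ converges to a finite limit. Write $u=u_n$. Fix $O$, multiply $I_nu$ by a smooth cutoff equal to one near $O$, and call the result $v$. In coordinates, $G=\nabla v$ is bounded in $L^p(\mathbb R^d)$ and converges weakly to $df$ on $O$.

Let $H_j$ be convolution with a Gaussian of standard deviation $h\sqrt{L_{j-1}L_j}$. Fix a large $J$. Write $o_J(1)$ for a quantity whose limit superior in $n$ tends to zero as $J\to\infty$.

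Put $G'=G1\{|G|\le J^{1/4}\}$. Since $p>1$, we have $\|G-G'\|_1=o_J(1)$. The Fourier multipliers of the $H_j$ lie in $[0,1]$ and decrease with $j$, so
$$\sum_j\|H_jG'-H_{j+1}G'\|_2^2\le\|G'\|_2^2\le C\sqrt J.$$
Hence some $j\in[J,2J)$ satisfies $\|H_jG-H_{j+1}G\|_{L^1(O)}=o_J(1)$. Pass to a subsequence on which $j$ is constant. Put $L=L_j$, and let $G_Q$ be the mean of $H_{j+1}G$ on $Q$.

Poincaré's inequality gives $\sum_Q\int_Q|H_{j+1}G-G_Q|\le C\sqrt{L_j/L_{j+1}}$. Also $\|v-H_jv\|_1\le Ch\sqrt{L_{j-1}L_j}$. Applying Poincaré's inequality to $H_jv-G_Q\cdot x$, we find affine functions $A_Q$ with slopes $G_Q$ such that
$$\sum_Q\int_Q|v-A_Q|=o_J(1)Lh.$$
By Lemma A.3(c), if $\eta=\eta(J)$ tends to zero slowly enough, the set where $|u-A_Q|>\eta^2Lh$ has mass $o_J(1)$.

**Step 4: proof of (a).** Fix $B>0$. Retain the cubes that are not coarse and have $|G_Q|\le B$. The discarded mass is at most $CB^{-p}+o_J(1)$. For a retained cube, set
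$$\psi=\eta\big(\operatorname{dist}(x,Q^c)-\sqrt Lh\big)_+,\qquad u'=\operatorname{median}(u,\ A_Q-\psi,\ A_Q+\psi).$$
Up to an additive constant, $u'$ is admissible for $\nu_n(Q,G_Q)$.

Let $Z$ be the union of the exceptional set of Step 3 and the layers of width $(\eta L+\sqrt L)h$ along the cube boundaries. Then $\rho(Z)=o_J(1)$, and $u'=u$ on $Q\setminus Z$. Moreover,
$$|u'(x)-u'(x')|\le\max\{|u(x)-u(x')|,\ (B+1)|x-x'|\}.$$
Use (4) on the cells inside $Q$. On the other cells $u'$ is affine, and their intersections with $Q$ lie in $Z$. This gives
$$\nu_n(Q,G_Q)\le\sum_{V\subset Q}e_V(u)+C(B+1)^2\int_{Z\cap Q}\Delta^2d\rho.$$
By (6) and (10),
$$\sum_{V\subset O}e_V(u)\ge\sum_{Q\text{ retained}}\rho(Q)\,a_{x_Q}(G_Q)-(B+1)^2o_J(1).$$

For a smooth covector field $\chi$, use $a(e)\ge2a(e,\chi)-a(\chi)$, where $a(\cdot,\cdot)$ is the associated bilinear form. The piecewise constant field $G_Q$ is bounded in $L^p$ and converges weakly to $df$. By Hölder's inequality, restoring the discarded cubes in this linear expression costs an amount that vanishes with their mass.

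Let $n\to\infty$, then $J\to\infty$, then $B\to\infty$, and take the supremum over $\chi$. We obtain
$$\liminf_n\sum_{V\subset O}e_V(u_n)\ge\sigma\int_O|\nabla f|^2\rho^{1-2/d}dx.$$
Summing over disjoint cubes $O$ that exhaust $\mathcal X$ up to a null set proves (a). ∎

## C. Related Work

Topchy et al. (2004) and Jain (2015) study consensus partitions of a fixed dataset as $m\to\infty$. Liu et al. (2017) bound the generalization error for a given finite ensemble. Zhang et al. (2025), the starting point of this paper, let both $m$ and $n$ grow under a fixed eigengap. Our regime is different: the partitions depend on the sample, become finer as it grows, and have a vanishing gap.

The operator $\mathcal L$ is also the limit of nearest-neighbor graph Laplacians (Ting et al., 2010; Calder & García Trillos, 2022). The use of transport maps and variational convergence for spectral clustering is due to García Trillos & Slepčev (2018).

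The closest homogenization result that we build on is that of Armstrong & Venkatraman (2023). They obtain spectral convergence, with optimal rates, on the giant component of a sparse geometric graph over a homogeneous Poisson cloud. Here the density varies, the graph is produced by an iterative algorithm, and no part of it is discarded. Traps must therefore be excluded everywhere. The localization of eigenvectors by traps is familiar from random conductance models (Flegel, 2018).

Appendix B.6 follows the subadditive method of Dal Maso & Modica (1986), and its choice of scale is a simple form of quantitative differentiation (Dorronsoro, 1985). The basis in Appendix B.2 is a barycentric spanner (Awerbuch & Kleinberg, 2008). The block argument in Appendix B.5 is standard in percolation. To our knowledge, Theorems 4.1 and 4.2, and their use to determine the size of a $k$-means ensemble, are new.
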